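# Tight Degree–Reliability Tradeoffs for Polynomial Greedy Recovery of Common Sparse Supports in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

## Setup

We work in the common sparse supports model of distributed compressed sensing, as analyzed by Sarvotham, Wakin, Baron, Duarte and Baraniuk [1]. Fix integers $M\ge1$ and $2\le K<N$. The signals $x_1,\dots,x_J\in\mathbb R^N$ vanish outside an unknown set $\Omega$ of size $K$, and their entries on $\Omega$ are i.i.d. $\mathcal N(0,1)$. Another variance would only rescale the observations.

The decoder sees the pairs $(y_j,\Phi_j)$, where $y_j=\Phi_jx_j$. The $M\times N$ matrices $\Phi_j$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of each other and of the signals. Column $n$ of $\Phi_j$ is written $\phi_{j,n}$.

Throughout, $c$ and $C$ are positive constants that depend only on $M,K,N$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. Norms are Euclidean or Frobenius, and logarithms are natural.

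## Recovery

The one-stage greedy algorithm of [1] selects the $K$ largest of the statistics
$$\theta_n=\frac1J\sum_{j=1}^J\langle y_j,\phi_{j,n}\rangle^2. \tag{1}$$
By [1, Theorem 1], $\theta_n$ has mean $m_g=M(M+K+1)$ on $\Omega$ and mean $m_b=MK$ off $\Omega$. The failure probability tends to zero as $J\to\infty$, and the Gaussian approximation in [1, Theorem 2] suggests that it does so exponentially fast.

We show that the true decay is $\exp(-\Theta(J^{1/3}))$. Since (1) is a polynomial of degree four, we then ask how much better any polynomial of a given degree can do.

An *algorithm of degree $D$* consists of real polynomials $\Theta_1,\dots,\Theta_N$ of total degree at most $D$ in the entries of all the pairs $(y_j,\Phi_j)$. It succeeds if $\min_{n\in\Omega}\Theta_n>\max_{n\notin\Omega}\Theta_n$. The coefficients are arbitrary, and $\Theta_n$ need not be a sum over $j$. We call the algorithm *one-stage* if, as in (1), $\Theta_n$ involves only $y_1,\dots,y_J$ and the columns $\phi_{1,n},\dots,\phi_{J,n}$. Define
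$$\Gamma_{\rm one}=\Big(1+\frac L{D^2}\Big)\Big(1+\frac L{D\log D}\Big),\qquad \Gamma_{\rm all}=\Big(1+\frac L{D^2}\Big)^2 .$$

**Theorem 1** *Let $D\ge4$, $0<\delta\le1/4$ and $L=\log(1/\delta)$. Suppose that an algorithm of degree $D$ fails with probability at most $\delta$ for every $\Omega$.*

1. *If the algorithm is one-stage, then $J\ge cL\,\Gamma_{\rm one}$.*
2. *If $M\le K$, then $J\ge cL\,\Gamma_{\rm all}$.*

**Theorem 2** *For the same $D,\delta,L$, failure probability at most $\delta$ for every $\Omega$ is achieved by a one-stage algorithm of degree $D$ with $J\le CL\,\Gamma_{\rm one}$, and by an algorithm of degree $D$ with $J\le CL\,\Gamma_{\rm all}$.*

**Theorem 3** *With $M,K,N$ fixed and $J\to\infty$, the success probability $p_s$ of the algorithm (1) satisfies*
$$\log(1-p_s)\sim-\tfrac32\big(M(M+1)J\big)^{1/3}.$$

Solving the bounds of Theorems 1 and 2 for $L$ gives the best reliability at each degree.

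**Corollary 1** *Let $p_{\rm one}$ and $p_{\rm all}$ be the infima of the worst-case failure probability over one-stage algorithms and over all algorithms of degree $D$. Uniformly in $D\ge4$ and $J\ge C$,*
$$\log(1/p_{\rm one})\asymp\min\big\{D(J\log D)^{1/3},\ (JD\log D)^{1/2},\ J\big\},$$
*and, if $M\le K$,*
$$\log(1/p_{\rm all})\asymp\min\big\{D^{4/3}J^{1/3},\ J\big\}.$$

**Remark 1** In both cases, no bounded degree improves on the order $J^{1/3}$ attained by (1). The degree needed for exponential decay is of order $J/\log J$ for one-stage algorithms, and of order $\sqrt J$ for general algorithms with $M\le K$.

**Remark 2** The obstruction is specific to polynomials. Clipping each term of (1) at a large constant gives failure probability $Ce^{-cJ}$, by Hoeffding's inequality. The hypothesis $M\le K$ is also needed. For $M>K$, let $\Theta_n$ be the product, over all $K$-sets $S\not\ni n$, of the Gram determinant of $y_1$ and $(\phi_{1,l})_{l\in S}$. This algorithm succeeds almost surely with $J=1$.

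**Remark 3** Ramesh, Murthy and Tyagi [2] proved that (1) is order-optimal at $\delta=1/3$ when $(\log K)^2\le M<K/2$. Their later upper bound [3] is linear in $\log(1/\delta)$ and assumes $M\ge2\log(N/\delta)$. Theorem 2 of [2] states a linear dependence without that assumption. Our Theorem 3 shows that this dependence cannot hold as $\delta\to0$ in fixed dimensions. Their result at $\delta=1/3$ is unaffected, and we do not track the dependence on $M,K,N$.

**Remark 4** The closest lower bounds that we know for thresholded polynomials are those of Kunisky, Wein and Bandeira [4], which rest on a small low-degree likelihood ratio, and of Diakonikolas, Kane, Liu and Pittas [5], which concern constant error in growing dimension. Here degree four already separates the hypotheses, and the bounds determine the order of the logarithm of the error at every degree.

## Proof of Theorem 1

The plan is as follows. Take two supports that differ in one index. We replace a fraction $L/J$ of the observations by outliers, chosen so that the two resulting laws have equal moments up to degree $D$. The outliers are mild enough to occur by chance with probability $e^{-O(L)}$. A polynomial that errs much more rarely must keep the correct sign in their presence, which conflicts with the equality of moments. Lemma 1 makes this precise and reduces the theorem to an inequality for polynomials of a single observation.

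Producing matched moments by duality is a classical device [6], and hypercontractivity is used for a related purpose in [4]. The factor $\log D$ has the same origin as the one in the Markov–Bernstein inequality of Nevai and Totik [7] for the weight $e^{-|x|}$.

We need four standard facts about a polynomial $p$ of degree at most $n$, where $n\ge1$.

* **(F1)** In one variable, $p(1)=\sum_{i=0}^n\alpha_i\,p(i/2n)$, where the $\alpha_i$ depend only on $n$ and $\sum|\alpha_i|\le11^n$. Indeed, Lagrange interpolation gives $|\alpha_i|\le(2n)^n/(i!(n-i)!)$.
* **(F2)** In one variable, $|p(w)|\le(2|w|/a)^n\max_{[-a,a]}|p|$ for $|w|\ge a>0$. This is Chebyshev's growth bound.
* **(F3)** In independent standard Gaussian variables, $(Ep^2)^{1/2}\le3^nE|p|$. This follows from the hypercontractive bound $\|p\|_4\le3^{n/2}\|p\|_2$ [8] and Hölder's inequality.
* **(F4)** For a fixed cube $U$, the absolute values of the coefficients of $p$ sum to at most $C_U^n\operatorname{avg}_U|p|$. This follows by expanding $p$ in products of Legendre polynomials.

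Until the last step of the proof, $L>0$ is a free parameter. We write $\mu g=\int g\,d\mu$.

Let $P$ and $Q$ be laws on $\mathbb R^d$, each the image of a standard Gaussian vector under a polynomial map of degree at most two. Fix $\beta\ge1$. A *path* is a family $(R_w)_{w\in\mathbb R}$ of probability laws on $\mathbb R^d$ with two properties:

* $R_w\le e^{\beta(1+w^2)}P$ and $R_w\le e^{\beta(1+w^2)}Q$ as measures;
* for each polynomial $g$, the map $w\mapsto R_wg$ is a polynomial of degree at most $2\deg g$.

A polynomial $g$ of degree at most $D$ is *admissible* if, for every path and every $w$,
$$|R_wg|\le(1+w^2)(1+w^2/L)^{4D}. \tag{2}$$
For a polynomial $F$ on $(\mathbb R^d)^J$, put $\operatorname{err}(F)=P^J(F\le0)+Q^J(F\ge0)$.

**Lemma 1** *Suppose that a path exists, $L\ge D$, $J\ge2L$, and $|Pg-Qg|\le L/(8J)$ for every admissible $g$. Then every $F$ of degree at most $D$ satisfies $\operatorname{err}(F)\ge e^{-C_\beta L}$, where $C_\beta$ depends only on $\beta$.*

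**Proof of Lemma:** Put $t=L/D\ge1$ and $\epsilon=L/J\le1/2$. A *label* is a pair $\ell=(R,w)$ of a path and a real number, and $R_\ell$ denotes $R_w$.

*Step 1: matching moments.* Suppose that $\deg g\le D$ and $|R_\ell g|\le(1+w^2)e^{w^2/t}$ for all labels. Then $g$ is admissible. To see this, put $u=w^2/L$. For $u\le1$, use $e^{Du}\le(1+u)^{2D}$. For $u\ge1$, (F2) gives $|R_wg|\le(1+L)(4eu)^D$, and $4eu\le(1+u)^4$.

By the bipolar theorem, the functional $(8/\epsilon)(P-Q)$ on polynomials of degree at most $D$ therefore lies in the closed absolutely convex hull of the functionals $R_\ell/((1+w^2)e^{w^2/t})$. In finite dimension, this closure is contained in twice the hull. Hence there is a finitely supported real function $\kappa$ on labels with
$$(1-\epsilon)(Pg-Qg)=\epsilon\sum_\ell\kappa(\ell)R_\ell g\quad(\deg g\le D),\qquad\sum_\ell|\kappa(\ell)|(1+w^2)e^{w^2/t}\le\frac14. \tag{3}$$
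Taking $g=1$ gives $\sum\kappa(\ell)=0$.

*Step 2: the outliers preserve the sign.* Let $\mathcal F$ be the convex set of finitely supported probability laws $\rho$ on labels with $\sum\rho(\ell)e^{w^2/t}\le1+1/t$. Given $\rho\in\mathcal F$, mark each $j\le J$ independently with probability $\epsilon$, and give each marked index an independent label drawn from $\rho$. Call the resulting configuration $\xi$, and write $E_\rho$ for expectation over it.

Let $T$ be the number of marked indices and let $S=\sum w_j^2$ over these indices. Independence gives, for $\gamma\ge0$,
$$E_\rho\,e^{\gamma T+S/t}\le\exp(2e^\gamma L). \tag{4}$$

Let $f(\xi)$ be the mean of $F$ when the observations are independent, with law $R_{\ell_j}$ at marked indices and law $P$ elsewhere. Define $f'$ in the same way from $-F$ and $Q$. Put
$$I=\sup_{\rho\in\mathcal F}E_\rho|f|,\qquad I'=\sup_{\rho\in\mathcal F}E_\rho|f'|.$$

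Assume, for a contradiction, that $\operatorname{err}(F)<e^{-A_3L}$, where $A_3$ is a large constant chosen below. Write $\|F\|_1=P^J|F|>0$, and let a subscript $-$ denote the negative part. By Cauchy–Schwarz and (F3),
$$P^JF_-\le9^De^{-A_3L/2}\|F\|_1\le\tfrac14\|F\|_1. \tag{5}$$
Thus $P^JF\ge\|F\|_1/2$. With probability $(1-\epsilon)^J\ge e^{-2L}$ no index is marked, so
$$\|F\|_1\le2e^{2L}I. \tag{6}$$

Let $\lambda\xi$ be the configuration with every $w_j$ multiplied by $\lambda$. Then $f(\lambda\xi)$ is a polynomial in $\lambda$ of degree at most $2D$. Its absolute value is at most $e^{\beta(T+L)}\|F\|_1$ when $\lambda^2S\le L$. By (F2),
$$|f(\xi)|\le e^{\beta(T+L)}4^De^{S/t}\|F\|_1. \tag{7}$$
Equations (4), (6) and (7) show that $0<I<\infty$.

We bound $E_\rho f_-$ in three parts, using constants $A_1$ and $A_2$.

* On $T>A_1L$, the same three equations give $E_\rho[|f|;T>A_1L]\le e^{(C'-A_1)L}I$, where $C'$ depends only on $\beta$.

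* On $T\le A_1L$ and $S>A_2L$, we change measure. Let $z=\sum\rho(\ell)e^{w^2/2t}\in[1,1+1/t]$. For $0\le\lambda\le1/2$, let $\tilde\rho$ be the law of $(R,\lambda w)$ when $(R,w)$ has law $\rho e^{w^2/2t}/z$. Since $\frac12+\lambda^2\le1$, we have $\tilde\rho\in\mathcal F$. Therefore
$$E_\rho\big[e^{S/2t}|f(\lambda\xi)|;T\le A_1L\big]=E_{\tilde\rho}\big[z^T|f|;T\le A_1L\big]\le e^{A_1D}I.$$
By (F1), this part contributes at most $e^{-A_2D/2}11^{2D}e^{A_1D}I$.

* On $T\le A_1L$ and $S\le A_2L$, we have $f_-\le e^{\beta(A_1+A_2)L}P^JF_-$, which is controlled by (5) and (6).

Choose $A_1$, then $A_2$, then $A_3$ large in terms of $\beta$. The same argument applies to $f'$, so for all $\rho\in\mathcal F$,
$$E_\rho f_-\le30^{-D}I,\qquad E_\rho f'_-\le30^{-D}I'. \tag{8}$$

*Step 3: the contradiction.* By symmetry, assume $I\ge I'$. Choose $\rho_1\in\mathcal F$ with $E_{\rho_1}|f|\ge3I/4$. Then $E_{\rho_1}f>I/2$ by (8).

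Let $\rho_0$ be $2|\kappa|$, completed to a probability law by adding mass at a label with $w=0$. By (3) and the inequality $e^u-1\le ue^u$, we have $\rho_0+v\kappa\in\mathcal F$ for $0\le v\le2$. Put $\rho_\lambda=(1-\lambda)\rho_0+\lambda\rho_1$. For $0\le\lambda\le1/2$, convexity shows that both $\rho_\lambda$ and $\rho_\lambda+\kappa$ belong to $\mathcal F$.

Now consider
$$p(\lambda)=E_{\rho_\lambda}f=\Big((1-\epsilon)P+\epsilon\sum_\ell\rho_\lambda(\ell)R_\ell\Big)^JF.$$
Each monomial of $F$ involves at most $D$ observations, so $p$ is a polynomial of degree at most $D$. For $0\le\lambda\le1/2$, applying (3) to each factor of each monomial gives $p(\lambda)=-E_{\rho_\lambda+\kappa}f'$. By (8), $|p|\le30^{-D}I$ on $[0,1/2]$. Then (F1) gives $p(1)\le(11/30)^DI<I/2$, a contradiction. ∎

For the rest of this proof, put
$$\tau=s_1=\frac L{D\log D},\qquad s=s_2=\frac{\sqrt L}D.$$
Then $s^2\le\tau$, $\Gamma_{\rm one}=(1+s^2)(1+\tau)$ and $\Gamma_{\rm all}=(1+s^2)^2$.

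**Lemma 2** *Let $r\in\{1,2\}$, $s_r\ge1$ and $B>0$. If a polynomial $q(a)=\sum q_ma^m$ satisfies*
$$|q(1+u^2)|\le(B+|u|^r)(1+|u|^r/L)^{4D}\qquad(u\in\mathbb R),$$
*then $|q_m|\le(B+s_r^r)\big(C/(ms_r)\big)^{2m}$ for all $m\ge1$.*

**Proof of Lemma:** Assume $q\ne0$. Put $p(u)=q(1+u^2)$ and $\varrho=2ms_r$, and let $Z$ be a standard Cauchy variable. For complex $\alpha$ and $|\zeta|\le\varrho$, the Poisson formula gives
$$E\log|\operatorname{Re}\zeta+\varrho Z-\alpha|=\tfrac12\log\big((\operatorname{Re}(\zeta-\alpha))^2+(\varrho+|\operatorname{Im}\alpha|)^2\big)\ge\log|\zeta-\alpha|.$$
Sum this over the roots $\alpha$ of $p$. With $Y=1+|Z|$, the hypothesis yields
$$\log|p(\zeta)|\le\log(B+\varrho^r)+rE\log Y+4D\,E\log(1+\varrho^rY^r/L).$$

The density of $Y$ is at most $4/(\pi y^2)$ on $[1,\infty)$. Integrating against this bound gives $E\log Y\le C$ and, for $x>0$,
$$E\log(1+xY)\le\tfrac4\pi x\big(1+\log(1+1/x)\big),\qquad E\log(1+x^2Y^2)\le4x.$$
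Use $x=2m/(D\log D)$ when $r=1$, and $x=2m/D$ when $r=2$. In both cases the expectation is at most $Cm/D$. Hence $|p(\zeta)|\le(B+s_r^r)C^m$ for $|\zeta|\le\varrho$.

Every complex $a$ with $|a|\le m^2s_r^2$ equals $1+\zeta^2$ for such a $\zeta$. Cauchy's estimate on this disc gives the claim. ∎

We apply the lemmas to $\Omega=\{1,3,\dots,K+1\}$ and $\Omega'=\{2,3,\dots,K+1\}$, with $F=\Theta_1-\Theta_2$. Let $\phi$ denote $(\phi_{j,1},\phi_{j,2})$ for one-stage algorithms, and the whole matrix $\Phi_j$ otherwise. Let $P$ and $Q$ be the laws of $(y_j,\phi)$ under the two supports. The hypothesis of the theorem gives $\operatorname{err}(F)\le2\delta$.

Both laws are invariant under $y\mapsto-y$ and under $\phi\mapsto-\phi$. They also have the same $y$-marginal and the same $\phi$-marginal. If $g_{mn}$ is the part of $g$ that is homogeneous of degree $2m$ in $y$ and $2n$ in $\phi$, it follows that
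$$Pg-Qg=\sum_{m,n\ge1}(Pg_{mn}-Qg_{mn}). \tag{9}$$

Let $G$ be the standard Gaussian vector listing the entries of $\Phi_j$ and the nonzero entries of $x_j$. Then
$$\|y_j\|\le\|G\|^2,\qquad\|\phi\|\le\|G\|,\qquad E\|G\|^{2k}\le(Ck)^k\quad(k\ge1). \tag{10}$$

For a cube $U$, let $\mathcal H$ be the set of probability laws bounded by twice the uniform law on $U$. Testing with the uniform law and with densities proportional to $1+\mathbf 1\{\pm p>0\}$ shows that
$$\operatorname{avg}_U|p|\le6\sup_{h\in\mathcal H}|hp|. \tag{11}$$

### The moment gap for general algorithms

Assume $M\le K$. Choose a closed cube $U$ of pairs $(y,\phi)$ on which the submatrices indexed by $\Omega$ and by $\Omega'$ both have rank $M$. For $h\in\mathcal H$ and $a=1+w^2$, let $R_w$ be the law of $(\pm ay,\pm\sqrt a\,\phi)$. Here $(y,\phi)\sim h$, and the two signs are independent and uniform.

The density of $R_w$ is at most $C$. Under $P$, the observation is conditionally Gaussian with covariance $\Phi_\Omega\Phi_\Omega^T$. By compactness of $U$, the density of $P$ on the support of $R_w$ is at least $ca^{-M/2}e^{-Ca}$. The same holds for $Q$. Also,
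$$R_wg=\sum_k(1+w^2)^k\,hg_k,\qquad g_k=\sum_{2m+n=k}g_{mn}.$$
Thus $(R_w)$ is a path for a constant $\beta$ that does not depend on $h$.

Let $g$ be admissible and $s\ge1$. Lemma 2 with $r=2$, together with (11), gives $\operatorname{avg}_U|g_k|\le s^2(C/(ks))^{2k}$ for $k\ge1$. By (F4) and (10),
$$|Pg_k|+|Qg_k|\le(C/k)^ks^{2-2k}.$$
Only $k\ge3$ contributes to (9). Summing over these $k$,
$$|Pg-Qg|\le Cs^{-4}\le C/\Gamma_{\rm all}. \tag{12}$$

### The moment gap for one-stage algorithms

Here $M$ is arbitrary. We first show that the densities of $P$ and $Q$ are at least
$$\exp\big(-C(1+\|y\|+\|\phi\|^2)\big). \tag{13}$$
Under $P$, given $x_j$ and $\phi$, the observation has law $\mathcal N(x_j(1)\phi_{j,1},VI_M)$, where $V=\sum_{l=3}^{K+1}x_j(l)^2$. Fix $y$. Since $K\ge2$, the event
$$|x_j(1)|\le1,\qquad1+\|y\|\le V\le2+\|y\|$$
has probability at least $e^{-C(1+\|y\|)}$. On this event the conditional density at $y$ obeys a bound of the form (13). The argument for $Q$ is identical.

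Take $U=[-1,1]^{3M}$. For $h\in\mathcal H$ and $\alpha\in[0,1]$, let $R_w$ be the law of
$$\Big(\pm\sqrt{1+\alpha^2w^4}\;y,\ \pm\sqrt{1+(1-\alpha)w^2}\;\phi\Big),\qquad(y,\phi)\sim h.$$
Its density is at most $C$, and $g_{mn}$ contributes a polynomial of degree at most $4m+2n$ to $R_wg$. By (13), these families are paths for one constant $\beta$.

Let $g$ be admissible, and assume $\tau\ge\tau_0$ for a large constant $\tau_0\ge32$. Given real $u$ and $v$, choose $w$ and $\alpha$ with $\alpha w^2=|u|$ and $(1-\alpha)w^2=v^2$. Then (2) gives
$$\Big|\sum_{m,n}(1+u^2)^m(1+v^2)^n\,hg_{mn}\Big|\le(1+|u|+v^2)(1+|u|/L)^{4D}(1+v^2/L)^{4D}.$$
Lemma 2 with $r=1$ and $B=1+v^2$ yields, for $m\ge1$,
$$\Big|\sum_n(1+v^2)^n\,hg_{mn}\Big|\le(1+\tau+v^2)(1+v^2/L)^{4D}\Big(\frac C{m\tau}\Big)^{2m}. \tag{14}$$

*Case $s\ge1$.* Apply Lemma 2 to (14) with $r=2$ and $B=1+\tau$. Using (11) and $s^2\le\tau$, we get, for $m,n\ge1$,
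$$\operatorname{avg}_U|g_{mn}|\le\tau\Big(\frac C{m\tau}\Big)^{2m}\Big(\frac C{ns}\Big)^{2n}.$$
By (F4) and (10), $|Pg_{mn}|+|Qg_{mn}|$ is at most $C^{m+n}m^{2m}n^n$ times this bound. Summing in (9) gives $|Pg-Qg|\le C/(\tau s^2)$.

*Case $s<1$.* Put $\bar g_m=\sum_{n\ge0}g_{mn}$, and let $\nu_m(\phi)$ be the average of $|\bar g_m(y,\phi)|$ over $y\in[-1,1]^M$. Apply (11) and (14) to $\bar g_m(y,\lambda\phi)$, where $\lambda^2=1+v^2$. Since $L/D\ge32$, we obtain, for $\lambda\ge1$,
$$\int_{[-\lambda,\lambda]^{2M}}\nu_m\le\lambda^{2M+2}e^{\lambda^2/8}\,\tau\Big(\frac C{m\tau}\Big)^{2m}.$$
Summing over the shells between consecutive integer values of $\lambda$ shows that
$$\int\nu_m(\phi)e^{-\|\phi\|^2/4}\,d\phi\le\tau\Big(\frac C{m\tau}\Big)^{2m}.$$

By (F4) and homogeneity, $|\bar g_m(y,\phi)|\le C^m\|y\|^{2m}\nu_m(\phi)$. The inequality $\|G\|^{4m}\le(Cm)^{2m}e^{\|G\|^2/4}$ gives, under either law,
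$$E\big[\|y\|^{2m}\mid\phi\big]\le(Cm)^{2m}e^{\|\phi\|^2/4}.$$
Hence $|P\bar g_m|+|Q\bar g_m|\le\tau(C/\tau)^{2m}$. The sum over $m\ge1$ is at most $C/\tau$.

In both cases,
$$|Pg-Qg|\le C/\Gamma_{\rm one}. \tag{15}$$

### The number of signals

Let $\Gamma$ be $\Gamma_{\rm all}$ or $\Gamma_{\rm one}$, as appropriate. We claim that there are constants $c_0>0$ and $C_0\ge1$ such that, for every $L>0$,
$$J\le c_0L\Gamma\quad\Longrightarrow\quad\operatorname{err}(F)\ge e^{-C_0L}.$$

If $J<2L$, both $P^J$ and $Q^J$ dominate $e^{-\beta J}R_0^J$, so $\operatorname{err}(F)\ge e^{-2\beta L}$. If $J\ge2L$, then $\Gamma\ge2/c_0$. For small $c_0$, this forces $s\ge1$ in the general case and $\tau\ge\tau_0$ in the one-stage case. In particular $L\ge D$. Then (12) or (15) gives $|Pg-Qg|\le Cc_0L/J\le L/(8J)$ for admissible $g$, and Lemma 1 proves the claim.

Finally, $\operatorname{err}(F)\le2\delta<\delta^{1/3}$. Apply the claim with $\log(1/\delta)/(3C_0)$ in place of $L$. This changes $L\Gamma$ by at most a constant factor, and both parts of Theorem 1 follow. ∎

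## Proof of Theorem 2

We multiply each term of (1) by a weight that is close to one on typical data and damps outliers. For general algorithms the weight is a Jackson-type polynomial kernel. For one-stage algorithms we also use a rational weight, whose denominators we then clear approximately at low degree. The symbols $s,\tau,t$ are redefined in this section.

**Lemma 3** *Let $X$ be a function of $G$ with $0\le X\le\min(2\|G\|^6,b\|G\|^2)$, where $b\ge1$. The average of $J$ independent copies of $X$ differs from $EX$ by more than $1/4$ with probability at most $2e^{-cJ/b}$.*

**Proof of Lemma:** For $|\lambda|\le1/(4b)$,
$$Ee^{\lambda X}\le1+\lambda EX+\lambda^2E\big[X^2e^{\|G\|^2/4}\big]\le e^{\lambda EX+C\lambda^2}.$$
Apply the Chernoff bound with $\lambda=\pm c/b$. ∎

Let $k$ be a positive odd integer, $T_k$ the Chebyshev polynomial of degree $k$, and $H=\sum_{l\le k}1/l$. For $s,\tau\ge1$, put $t=\tau H$ and define
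$$\chi(r)=\Big(\frac sr\,T_k\Big(\frac r{ks}\Big)\Big)^4,\qquad\mathcal E(z)=\prod_{l=1}^k\Big(1-\frac{z^2}{l^2}+i\sqrt2\,\frac zl\Big),$$
$$A(z)=\frac{(\operatorname{Im}\mathcal E(z))^2}{2H^2z^2},\qquad B(z)=|\mathcal E(z)|^2=\prod_{l=1}^k\Big(1+\frac{z^4}{l^4}\Big),\qquad\psi(r)=\frac{A(r/t)}{B(r/t)}.$$
Both $\chi$ and $A$ are even polynomials of degree at most $4k-4$.

**Lemma 4** *We have $0\le\chi(r)\le\min(1,s^4/r^4)$ for $0\le r\le ks$, and $0\le\psi(r)\le\min(2,\tau/r)$ for $r\ge0$. For fixed $r$, both weights tend to $1$ as $s,\tau\to\infty$, uniformly in $k$.*

**Proof of Lemma:** For $0\le u\le1$ and odd $k$, we have $|T_k(u)|=|\sin(k\arcsin u)|\le\min(1,ku)$. This gives the claims about $\chi$.

Let $\vartheta_0(u)$ be the continuous argument of $1-u^2+i\sqrt2u$ that vanishes at $0$. Then $\vartheta_0'(u)=\sqrt2(1+u^2)/(1+u^4)\le2$, and
$$\psi(r)=\frac{\tau^2}{2r^2}\sin^2\vartheta,\qquad\vartheta=\sum_{l=1}^k\vartheta_0\Big(\frac r{tl}\Big).$$
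Since $0\le\vartheta\le2r/\tau$, we get $\psi\le\min(2,\tau^2/(2r^2))\le\tau/r$. The limit follows from $\vartheta=\sqrt2(r/\tau)(1+O(r^2/\tau^2))$, which holds uniformly in $k$. ∎

Let $\Lambda$ be a large constant, and take
$$s^2=\Lambda\Big(1+\frac L{k^2}\Big),\qquad\tau=\Lambda\Big(1+\frac L{kH}\Big).$$
We use one of two choices:
$$\omega_{j,n}=\chi(\|\Phi_j\|),\ \ b=s^4,\qquad\text{or}\qquad\omega_{j,n}=\psi(\|y_j\|)\chi(\|\phi_{j,n}\|),\ \ b=\tau s^2.$$
In either case, Lemma 4 shows that
$$X_{j,n}=\omega_{j,n}\langle y_j,\phi_{j,n}\rangle^2\,\mathbf 1\{\|\Phi_j\|\le ks\}$$
satisfies the hypothesis of Lemma 3. For large $\Lambda$, dominated convergence puts $EX_{j,n}$ within $1/4$ of $E\theta_n$, uniformly in $k$ and $L$.

Take $J=\lceil C_1bL\rceil$, with $C_1$ large and independent of $\Lambda$, and recall that $L>1$. By Lemma 3, all $N$ averages are within $1/4$ of their means, except with probability $\delta/3$. For large $\Lambda$, we also have
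$$\Pr\big(\max_j\|\Phi_j\|>ks\big)\le CJe^{-k^2s^2/4}\le C\Lambda^2L^3e^{-\Lambda L/4}\le\delta/3.$$
So, with probability at least $1-2\delta/3$,
$$\Big|\frac1J\sum_j\omega_{j,n}\langle y_j,\phi_{j,n}\rangle^2-E\theta_n\Big|\le\frac12\quad\text{for all }n. \tag{16}$$
Since $m_g-m_b\ge2$, these weighted averages then identify $\Omega$.

### Statistics for general algorithms

Use the first weight, with $k$ the largest odd integer not exceeding $D/4$. The averages in (16) are polynomials of degree at most $4k\le D$, and $J\le CL\Gamma_{\rm all}$.

When $k=1$, we have $\chi\equiv1$, and the algorithm is (1) with $J\le CL^3$. This also settles the one-stage claim for $D$ below any fixed constant.

### Statistics for one-stage algorithms

We may now assume that $D$ is large. Let $k$ be the largest odd integer not exceeding $D/12$, so that $5^k>m_g$. Use the second weight. Since $H\asymp\log D$, we have $J\le CL\Gamma_{\rm one}$.

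Put $z_j=\|y_j\|/t$. Let $\Pi_j$ be the sum of the terms of total degree at most $4k$ in the expansion of $\prod_{i\ne j}B(z_i)$. Define
$$\Theta_n=\frac1J\sum_{j=1}^JA(z_j)\,\chi(\|\phi_{j,n}\|)\,\langle y_j,\phi_{j,n}\rangle^2\,\Pi_j .$$
This is a one-stage algorithm of degree at most $12k\le D$.

It remains to control the truncation. Comparing the sum with an integral gives $\log B(z)\le Cz$ for $z\ge0$, and clearly $\log B(z)\le Cz^4$. Thus $Y_i=t\log B(2z_i)$ is at most $C\min(\|y_i\|,\|y_i\|^4/t^3)$. By (10), for small $c$,
$$Ee^{cY_i}\le1+cE[Y_ie^{cY_i}]\le1+C/t^3.$$
Since $s^2\le\tau\le t$, we have $J\le CLt^2$, with $C$ independent of $\Lambda$. Also $kt\ge\Lambda L$. For large $\Lambda$, therefore,
$$\Pr\Big(\prod_iB(2z_i)>e^k\Big)\le\exp(CJ/t^3-ckt)\le\delta/3.$$

The coefficients of $B$ are nonnegative. Outside the last event, the terms omitted from $\Pi_j$ therefore sum to at most $2^{-4k}e^k\le5^{-k}$, while the full product is at least $1$. It follows that $\Theta_n/\prod_iB(z_i)$ equals the weighted average in (16) times a factor in $[1-5^{-k},1]$.

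The divisor $\prod_iB(z_i)$ is positive and does not depend on $n$. Moreover, $(1-5^{-k})(m_g-\frac12)>m_b+\frac12$. The algorithm thus succeeds with probability at least $1-\delta$. ∎

## Proof of Theorem 3

We use the principle of a single large jump, which goes back to A. V. Nagaev, in the form given in [9, Theorem 2]. Let $X_j$ be i.i.d. copies of a variable $X$ with $E|X|^3<\infty$ and $\log\Pr(X\ge u)\sim-qu^{1/3}$ for some $q>0$. Then, for fixed $\Delta>0$,
$$\log\Pr\Big(\sum_{j\le J}(X_j-EX)\ge\Delta J\Big)\sim-q(\Delta J)^{1/3}. \tag{17}$$

Fix $n\in\Omega$ and $n'\notin\Omega$, and let $X_j=\langle y_j,\phi_{j,n'}\rangle^2-\langle y_j,\phi_{j,n}\rangle^2$. This is a homogeneous polynomial of degree six in $G$, with mean $-M(M+1)$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
$$X_j\le\|x_j\|^2\Big(\sum_{l\in\Omega}\|\phi_{j,l}\|^2\Big)\|\phi_{j,n'}\|^2\le\frac{\|G\|^6}{27}.$$

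Equality is attained on the unit sphere. Since $K\ge2$, we can choose $l\in\Omega\setminus\{n\}$. Set $x_j(l)=1/\sqrt3$ and $\phi_{j,l}=\phi_{j,n'}=e_1/\sqrt3$, and set all other entries to zero.

The direction and length of $G$ are independent, and every neighborhood of this maximizing direction has positive probability. Since $\log\Pr(\|G\|^2\ge v)\sim-v/2$, we conclude that $\log\Pr(X_j\ge u)\sim-\frac32u^{1/3}$.

The algorithm fails exactly when $\sum_jX_j\ge0$ for one of the $K(N-K)$ pairs $(n,n')$. These events have equal probability, so their union has the same logarithmic asymptotics as each of them. Equation (17) with $q=3/2$ and $\Delta=M(M+1)$ gives the result. ∎
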